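# A Short Proof of the Pareto Meet Minimum Guarantee for a Corrected PMP-Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

DiGiovanni, Clifton and Macé (2025) state that expected utility maximizers in a program game can extend their programs, at no expected cost, so that each receives at least their lowest payoff on the Pareto frontier. We give a short proof of a corrected form of this theorem. A correction is necessary: with the published definition of the extension, the payoff guarantee fails in a two-player bargaining game. We amend the definition by adding one common outcome when all players use the extension. The two-player theorem then holds with all of its conclusions and its original hypotheses: nonempty Pareto meet projections, a transitive selection function, and a no-punishment assumption on beliefs, now read for the amended extension. The proof rests on one elementary lemma. It also covers any number of players, provided the no-punishment assumption is strengthened to cover every believed profile in which some program does not renegotiate.

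## 1 Introduction

AI systems that bargain for different principals may reach an outcome that is bad for all of them, even if each acts optimally on its beliefs. It is enough that each expects the other to yield. Systems that can read each other's code can limit the damage by committing to replace such an outcome with a better one. But there are usually many better outcomes, and the parties rank them differently.

DiGiovanni, Clifton and Macé [1] (hereafter "DCM") argue that part of this problem can be settled without bargaining. Their programs announce sets of acceptable outcomes, and a selection function chooses from the intersection. Their main result, Theorem 3, concerns a way of enlarging these sets called the *PMP-extension*. It says that players who do not expect to be punished lose nothing by extending their programs. It also says that extended programs secure the *Pareto meet minimum (PMM)*, the profile of each player's worst efficient payoff.

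The second claim is false as published, so the theorem cannot be proved verbatim. We prove it after changing one definition. We make three contributions:

1. We give a counterexample to the published statement and identify the step of its proof that fails (Example 4.1).
2. We define a *completed extension* and prove the two-player theorem for it (Theorem 2). The hypotheses are DCM's: nonempty projections, transitive selection and no punishment, with the last now referring to the completed extension. DCM's nested case analysis is replaced by one pair of set inclusions, and their closing argument by contradiction is replaced by a direct computation of the outcome. Appendix A treats $n$ players under a stronger form of one no-punishment clause.
3. We show that the change is small. Under the same hypotheses and with a convex feasible set, the completed extension obeys DCM's defining equation against every counterpart that the player considers possible (Proposition 3).

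## 2 Related Work

**Program equilibrium and commitment.** Programs that cooperate after checking each other's source code go back to McAfee [4] and Tennenholtz [9]. Our amendment uses their device of recognizing a template. Jointly improving an outcome when both players opt in is also a known idea. It appears in DCM's Algorithm 1 and in the Pareto mediator of McAleer et al. [5], to which delegation is weakly dominant in two-player games.

**Safe Pareto improvements and the PMM.** Oesterheld and Conitzer [6] introduced safe Pareto improvements and the problem of selecting among them. Sauerberg and Oesterheld [8] construct such improvements from joint commitments. The PMM bound originates in Rabin's work on pre-game communication [7]. The closest work is DCM, from whom we take the model and two proof ideas: treating an ordinary program as one with empty renegotiation sets, and using transitivity to show that added improvements do no harm. We use none of their results. We know of no other proof of their theorem and no earlier report of the counterexample.

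## 3 Program Games and Renegotiation

This section recalls DCM's model for two players, $i$ and $j\neq i$.

### 3.1 Setup: Programs, Beliefs and the PMM

A base game $G$ has payoff function $u=(u_1,u_2)$ and set of feasible payoff vectors $F$. We call the points of $F$ **outcomes**. We write $x\succeq y$ for coordinatewise comparison and $x\vee y$ for the coordinatewise maximum.

Each player submits a program $p_i$, which reads $p_j$ and returns an action $p_i(p_j)$. The resulting outcome is $U(p)$. As in DCM, programs halt against each other, can check templates syntactically, and can perform the set operations described below.

Player $i$'s belief $\beta_i$ is a distribution over counterpart programs. The pair $(p,\beta)$ is a **subjective equilibrium** [3] if each $p_i$ maximizes $i$'s expected payoff under $\beta_i$. The program that $j$ actually submits need not be in the support of $\beta_i$.

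**Definition 1.** The **PMM** is the vector $m$ in which $m_i$ is player $i$'s minimum payoff over the Pareto-efficient outcomes. Player $i$'s **Pareto meet projection** of $x\in F$ is
$$\mathrm{PMP}_i(x)=\{z\in F:\ z_i\ge \max(x_i,m_i),\ \ z_j=\max(x_j,m_j)\}.$$

Every $z\in\mathrm{PMP}_i(x)$ satisfies $z\succeq x\vee m$. DCM assume continuous action sets so that these projections are nonempty. We need only the nonemptiness.

### 3.2 Conditional Set-Valued Renegotiation

DCM's renegotiation sets are sets of action profiles that are closed with respect to the distance between payoff vectors. Such a set is determined by its payoffs, so we treat it as a closed subset of $F$.

A **selection function** assigns to each nonempty closed $S\subseteq F$ an action profile whose outcome $\sigma(S)$ is Pareto-efficient within $S$. It is **transitive** if $\sigma(S\cup S')\succeq\sigma(S)$ whenever every $x\in S'$ satisfies $x\succeq\sigma(S)$.

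**Definition 2.** A **conditional set-valued renegotiation (CSR) program** $p_i$ consists of a default program $p_i^{\mathrm{def}}$ from a given set $P_i$ and a function $R_i$. Against a non-CSR program $p_j$, it plays $p_i^{\mathrm{def}}(p_j)$. Against a CSR program with function $R_j$, it proceeds as follows:

1. Compute the action profile $d$ that the two defaults play against each other.
2. Announce a closed set $R_i(R_j,d)$ of outcomes $x\succeq u(d)$.
3. Form the **agreement set** $I=R_1(R_2,d)\cap R_2(R_1,d)$. Play one's part of the profile selected from $I$, or of $d$ if $I$ is empty.

Each player chooses among the programs in $P_i$ and the CSR programs. No construction below changes a default, so we suppress $d$ and put $\sigma(\emptyset)=u(d)$. The outcome of two CSR programs is then always
$$o(R_i,R_j)=\sigma\big(R_i(R_j)\cap R_j(R_i)\big).$$

The **wrapper** of a non-CSR program $p_i$ is the CSR program with default $p_i$ that always announces $\emptyset$. DCM's definition asks each $R_i$ to offer a strict improvement at some $d$, but their proof uses wrappers, and we allow them too. To extend a non-CSR program means to extend its wrapper.

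### 3.3 The Published Guarantee

**Definition 3** (DCM, Definition 7). The **offer** of $R_i$ to $R_j$ is
$$O(R_i;R_j)=R_i(R_j)\cup\mathrm{PMP}_i\big(o(R_i,R_j)\big).\tag{1}$$
The **PMP-extension** $\tilde p_i$ keeps the default of $p_i$ and announces $\tilde R_i(R_j)=O(R_i;R_j)$.

**Assumption 4** (No punishment; DCM, Assumption 8).

(i) Let $p_i$ be a non-CSR program that is used in a subjective equilibrium or lies in the support of $\beta_j$. Then $p_i(p_j)=p_i(p_j^{\mathrm{def}})$ for every CSR program $p_j$.

(ii) Let $p_j$ be a CSR program in the support of $\beta_i$. Let $p_i$ be any CSR program, and let $R_i'$ be the function of its extension. Then, at every $d$, we have $R_j(R_i')=R_j(R_i)\cup V$ for some $V\subseteq\mathrm{PMP}_i(U(p))$.

DCM's Theorem 3 supposes nonempty projections, transitive selection and Assumption 4. For every subjective equilibrium $(p,\beta)$ in which some player receives less than their PMM payoff, it asserts the existence of a profile $p'$ such that:

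1. each $p_i'$ is the PMP-extension of $p_i$;
2. $U(p')\succeq m$;
3. $(p',\beta)$ is a subjective equilibrium.

## 4 Completing the Extension and Proving the Guarantee

### 4.1 Why a Correction Is Needed

Against $\tilde p_j$, the program $\tilde p_i$ projects the outcome of $(p_i,\tilde p_j)$. The two players therefore project the outcomes of different profiles, and their projections need not meet.

**Example 4.1 (Failure of the PMP-extension).** Let $F$ be the triangle with vertices $0=(0,0)$, $h_1=(3,1)$ and $h_2=(1,3)$. This is the feasible set of DCM's Scheduling Game with lotteries. Each player names a point of $F$. The outcome is that point if they name the same one, and $0$ otherwise. Here $m=(1,1)$, and $x\vee m\in F$ for all $x\in F$, so no projection is empty. Take any transitive selection function, such as lexicographic maximization.

Let each $P_i$ consist of the two constant programs $h_1$ and $h_2$. Let player $i$ be certain of facing the constant program $h_i$. Assumption 4(i) holds because all non-CSR programs are constant, and 4(ii) is vacuous.

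Let $p_i$ be the CSR program with default $h_i$ that announces $\{h_j\}$ if $h_j\succeq u(d)$, and $\emptyset$ otherwise. Player $i$ expects the maximum payoff of $3$, so $(p,\beta)$ is a subjective equilibrium. In actual play $u(d)=0$, and (1) gives:

| Profile | Player 1 announces | Player 2 announces | Outcome |
|---|---|---|---|
| $(p_1,p_2)$ | $\{h_2\}$ | $\{h_1\}$ | $0$ |
| $(\tilde p_1,p_2)$ | $\{h_2\}\cup\mathrm{PMP}_1(0)$ | $\{h_1\}$ | $h_1$ |
| $(p_1,\tilde p_2)$ | $\{h_2\}$ | $\{h_1\}\cup\mathrm{PMP}_2(0)$ | $h_2$ |
| $(\tilde p_1,\tilde p_2)$ | $\{h_2\}\cup\mathrm{PMP}_1(h_2)=\{h_2\}$ | $\{h_1\}\cup\mathrm{PMP}_2(h_1)=\{h_1\}$ | $0$ |

Every hypothesis of the published theorem holds, yet $U(\tilde p)=(0,0)$ is below $m$ for both players.

The failing step is in the last paragraph of DCM's Appendix C. It uses the inclusion
$$\mathrm{PMP}_i\big(U(\tilde p)\big)\subseteq\tilde R_i(\tilde R_j),\tag{2}$$
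whereas (1) supplies only $\mathrm{PMP}_i(U(p_i,\tilde p_j))$.

### 4.2 The Completed Extension

The remedy is for two extended programs to work out where their offers would lead, and for both to accept one common improvement on that outcome.

Suppose all projections are nonempty. Define the **lift** $x^+$ of an outcome $x$ to be $x\vee m$ if that point is feasible, and a fixed point of $\mathrm{PMP}_1(x)$ otherwise. In either case,
$$x^+\succeq x\quad\text{and}\quad x^+\succeq m.$$

**Definition 5.** The **completed extension** $\hat p_i$ keeps the default of $p_i$ and uses the following function $\hat R_i$. Write $O_i=O(R_i;R_j)$ for its offer to the counterpart $R_j$.

- If $R_j$ is not a completed extension, announce $O_i$.
- If $R_j=\hat Q_j$, also compute the counterpart's offer $O_j=O(Q_j;\hat R_i)$. Put
$$J=O_1\cap O_2,\qquad b=\sigma(J),$$
and announce $O_i\cup\{b^+\}$.

In the second case both players compute the same $J$ and $b$. The definition is not circular, since each offer is computed from a pair of functions with one fewer layer of extension. The announced sets are closed and contain only outcomes $x\succeq u(d)$, so $\hat p_i$ is a CSR program. In Example 4.1 we get $J=\emptyset$ and $b^+=(1,1)$.

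### 4.3 Proof of the PMM Guarantee

**Lemma 1.** *Let $\sigma$ be transitive. Let $I\subseteq K$ be closed sets such that every $x\in K\setminus I$ satisfies $x\succeq\sigma(I)$. Then $\sigma(K)\succeq\sigma(I)$. Moreover, $\sigma(K)$ equals $\sigma(I)$ or lies in $K\setminus I$.*

*Proof.* If $I$ is empty, then either $K$ is empty or $\sigma(K)\in K\setminus I$, and both claims follow. Otherwise, transitivity applied to $K=I\cup\{x\in K:x\succeq\sigma(I)\}$ gives $\sigma(K)\succeq\sigma(I)$. If $\sigma(K)\in I$, this is an equality because $\sigma(I)$ is efficient within $I$. ∎

**Theorem 2.** *Consider a two-player program game with nonempty Pareto meet projections and a transitive selection function. Let $\beta$ satisfy Assumption 4, with "extension" meaning the completed extension. For every subjective equilibrium $(p,\beta)$ there is a profile $p'$ such that:*

1. *each $p_i'$ is the completed extension of $p_i$;*
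2. *$U(p')\succeq m$;*
3. *$(p',\beta)$ is a subjective equilibrium.*

*Proof.* Take $p'=\hat p$, which gives conclusion 1.

*Any two completed extensions reach $b^+$.* Their agreement set is $J\cup\{b^+\}$, so by Lemma 1 their outcome is $b$ or $b^+$. The outcome is efficient within a set containing $b^+\succeq b$, so it is $b^+$. Since $b^+\succeq m$, conclusion 2 follows.

*Extending does no harm.* Fix $i$ and any $q$ in the support of $\beta_i$. We show that $U(\hat p_i,q)\succeq U(p_i,q)$. Taking expectations then gives conclusion 3.

If $q$ is not CSR, then $\hat p_i$ and $p_i$ play the same action against it, and by 4(i) it plays the same action against both. If $q$ is CSR and $p_i$ is not, then by 4(i) they play $(p_i(q^{\mathrm{def}}),q^{\mathrm{def}}(p_i))$, just as the wrapper of $p_i$ and $q$ do. So we may assume that both are CSR.

Let $R_i$ and $R_j$ be their functions, $I$ their agreement set, and $a=\sigma(I)$ their outcome. Put
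$$K=O(R_i;R_j)\cap R_j(\hat R_i).$$
By (1) and 4(ii), these two sets arise from $R_i(R_j)$ and $R_j(R_i)$ by adding points of $\mathrm{PMP}_i(a)$. Hence
$$I\subseteq K\subseteq I\cup\mathrm{PMP}_i(a),\tag{3}$$
and Lemma 1 gives $\sigma(K)\succeq a$.

If $q$ is not a completed extension, then $K$ is the new agreement set, and we are done. If it is one, then $K=O_i\cap(O_j\cup\{b^+\})$ is either $J$ or $J\cup\{b^+\}$. So $\sigma(K)$ is $b$ or $b^+$, and the new outcome satisfies $b^+\succeq\sigma(K)\succeq a$. ∎

*Remark.* The argument also recovers what is true of the published extension. For that extension $K$ is always the new agreement set, so (3) proves conclusion 3 under DCM's unaltered two-player hypotheses. Suppose one further assumes (2) for both players, and that $c\vee m$ is feasible for $c=U(\tilde p)$, as DCM's proof does implicitly. Then $c\vee m$ lies in the agreement set from which $c$ is selected. Efficiency gives $c=c\vee m$, which is conclusion 2.

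Finally, the amendment does not enlarge a player's offer to anyone they expect to meet.

**Proposition 3.** *Under the hypotheses of Theorem 2, suppose that $F$ is convex. Let $p_i$ be a CSR program. Against every CSR program in the support of $\beta_i$, the program $\hat p_i$ announces exactly the set (1).*

The proof is in Appendix B, which also shows that, for convex $F$, Assumption 4(ii) permits beliefs that put weight on completed extensions.

## 5 Discussion

The incentive half of the theorem comes down to (3): if the agreement set gains only improvements on the old outcome, transitive selection cannot make anyone worse off. The payoff half needs one more ingredient, namely that both players lift the *same* outcome. Two questions remain:

- Which natural restrictions on the submitted programs, or on the accuracy of beliefs, make the published extension sufficient?
- The completed extension relies on a shared template. Can the same guarantee be obtained when players can verify only each other's behavior?

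## A The $n$-Player Case

With $n$ players, beliefs are over profiles $p_{-i}$, and each $R_i$ takes $R_{-i}$ as its argument. Renegotiation occurs only if all programs are CSR, and the agreement set is the intersection of all $n$ announcements. The equality in Definition 1 and the condition in Assumption 4(ii) are imposed for every $j\ne i$. A completed extension adds $b^+$ only if all its counterparts are completed extensions, with $J=\bigcap_k O_k$.

Regard a non-CSR program as its own default. In place of 4(i) we assume:

> **(i′)** Let $p_{-i}$ be in the support of $\beta_i$, and let $p_i$ be a CSR program or a program used in a subjective equilibrium. If $(p_i,p_{-i})$ contains a non-CSR program, then it has the same outcome as the profile of its defaults.

For $n=2$ this follows from 4(i). For $n\ge3$ it goes beyond DCM's printed clause, which constrains a non-CSR program only when *all* its counterparts are CSR. Some strengthening is needed: under that clause, one of two non-CSR counterparts could punish every change to player $i$'s code. Condition (i′) justifies the reduction to CSR programs that DCM's proof makes. It is not needed if the equilibrium programs and all believed programs are CSR.

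**Theorem 4.** *With these conventions, and with (i′) in place of 4(i), Theorem 2 holds for $n$ players.*

*Proof.* Any $n$ completed extensions have agreement set $\bigcap_k(O_k\cup\{b^+\})=J\cup\{b^+\}$. As before, their outcome is $b^+\succeq m$.

Fix $i$ and $q_{-i}$ in the support of $\beta_i$. If $q_{-i}$ contains a non-CSR program, then by (i′) the programs $p_i$ and $\hat p_i$ have the same outcome against it. If only $p_i$ is non-CSR, then by (i′) it has the same outcome as its wrapper. So we may assume that all programs are CSR, with agreement set $I$ and outcome $a$.

Let $K$ be the intersection of $O_i$ with the sets that the counterparts announce against $\hat p_i$. Each of these $n$ sets is the corresponding old announcement together with points of $\mathrm{PMP}_i(a)$. So (3) holds, and $\sigma(K)\succeq a$.

If some counterpart is not a completed extension, then $K$ is the new agreement set. Otherwise $K=J\cup(O_i\cap\{b^+\})$, and the new outcome is $b^+\succeq\sigma(K)$. Taking expectations finishes the proof. ∎

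## B Proof of Proposition 3

Convexity of $F$ holds, for example, when programs have access to correlated randomization [2]. We first check that it implies $x^+=x\vee m$ for every $x\in F$.

Write $y=x\vee m=x+\sum_k s_ke_k$, where $s_k\ge0$ and the $e_k$ are the unit vectors. Each $\mathrm{PMP}_k(x)$ contains a point $y+t_ke_k$ with $t_k\ge0$. If some $t_k=0$, then $y\in F$. Otherwise $y$ is the weighted average of $x$ and these points, with weights proportional to $1$ and the ratios $s_k/t_k$. So again $y\in F$.

It follows that for every outcome $x$ and player $k$,
$$z\in\{x\}\cup\mathrm{PMP}_k(x)\ \Longrightarrow\ z^+\in\mathrm{PMP}_k(x).\tag{4}$$
Indeed, $x^+=x\vee m$ lies in $\mathrm{PMP}_k(x)$, and each point of $\mathrm{PMP}_k(x)$ is its own lift.

*Proof of Proposition 3.* We need only show that $b^+\in O_i$ when the counterpart is a completed extension. Use the notation from the proof of Theorem 2. If $b^+\in K$, we are done, since $K\subseteq O_i$. Otherwise $K=J$, so $b=\sigma(K)$. By (3) and Lemma 1, $b\in\{a\}\cup\mathrm{PMP}_i(a)$. By (4), $b^+\in\mathrm{PMP}_i(a)\subseteq O_i$. ∎

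To see that players may believe in completed extensions, let $q$ be the completed extension of a non-CSR program of player $j$. Its offer is always $L=\mathrm{PMP}_j(u(d))$. Against another completed extension we have $J\subseteq L$, so $b\in\{u(d)\}\cup L$, and (4) gives $b^+\in L$. Thus $q$ announces $L$ against every CSR counterpart, and it satisfies Assumption 4(ii) with $V=\emptyset$.
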